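# Interactive Collaborative Filtering beyond Gaussian Users: Near-Minimax Cold-Start Regret for Every Item–Item Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interactive recommender systems often serve a new user by fitting a Gaussian prior to earlier users and running a bandit algorithm from it. The usual guarantees assume that users really are Gaussian. We determine what second-order statistics are worth without that assumption. Our model has $N$ items, i.i.d. users with arbitrary bounded ratings, and $T$ rounds per user, with repeated recommendations allowed.

For every item–item second-moment matrix $K$ we define an explicit spectral quantity $\rho_T(K)\ge\sqrt T$. One policy has Bayesian regret $O(\rho_T(K)\sqrt{\log N})$ on all populations whose second moment is dominated by $K$. If $\rho_T(K)\ge7\sqrt T$, one such population forces regret $\Omega(\min\{T,\rho_T(K)\})$ even when it is known. Our main result attains the same rate, up to a factor $\sqrt{\log T}$, with no knowledge of $K$, no item features, and no rank or incoherence assumption. It uses $O(NT^8\log(NT))$ pretraining users. Linear dependence on $N$ is necessary, and with only two ratings per pretraining user the dependence must be at least quadratic.

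**Keywords:** recommender systems, interactive collaborative filtering, cold start, graph filter, bandit, meta-learning

## 1. Introduction

An interactive recommender system must learn a new user's taste while it is already being judged on its recommendations. In interactive collaborative filtering [2], neither users nor items have features, so the only help comes from earlier users.

Zhang et al. [1] turn this help into a meta distribution. They pretrain embeddings with graph convolution, fit a Gaussian to the embeddings of earlier users, and run Bayesian UCB from it. On the scale of ratings, their online policy sees the population only through a mean and an item–item covariance. Their regret bound, like those of [3, 4], assumes Gaussian users and correct item embeddings. It also assumes that these embeddings are i.i.d.

This leaves open how much the item–item graph helps when the population is arbitrary. Real populations contain niche groups and need not have low rank, and their item embeddings must be learned from the same sparse feedback. We answer the question for i.i.d. users with bounded ratings, when items may be repeated. Our contributions are as follows.

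- **A regret formula for every graph.** Over populations with second moment dominated by $K$, the minimax Bayesian regret is $\min\{T,\rho_T(K)\}$ up to a factor $O(\sqrt{\log N})$, provided $\rho_T(K)\ge7\sqrt T$ (Theorem 4.3). The working prior that attains it is an explicit spectral filter of the normalized graph.
- **An end-to-end guarantee.** A single algorithm, given only $N$ and $T$, attains regret $O(\rho_T(K)\sqrt{\log N\log T})$ on every population after $O(NT^8\log(NT))$ users (Theorem 4.4). For large catalogues it sees far fewer ratings than $K$ has entries, although $K$ may have full rank.
- **The cost of the Gaussian assumption.** The robust rate can be polynomially larger than the Gaussian rate. Fixed-width Bayesian UCB can have linear regret even with the exact mean and covariance (Section 5).
- **The cost of sparse data.** With two ratings from each of $(N/T)^2$ users, every method suffers regret $\Omega(T^{3/4})$ on some population with $\rho_T=O(T^{5/8}\sqrt{\log N})$ (Theorem 5.3).

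Section 2 gives the model and a design overview. Sections 3 and 4 present the pretrain phase, the online phase and the regret bounds. Section 5 contains comparisons and lower bounds on pretraining, Section 6 reviews related work, and Section 7 concludes. Proofs are in the appendices.

## 2. Model and Design Overview

### 2.1. Notation

We assume $N,T\ge2$ and put $L=\ln(3N)$. The letters $c,C$ denote positive absolute constants. The Euclidean norm is $\|\cdot\|$ and $e_i$ is a standard basis vector. For a distribution $p$ on $[N]$, write $P=\operatorname{diag}(p)$ and $\|x\|_p^2=x^\top Px$. For $A\succeq0$, let $\operatorname{eff}(A)=\operatorname{tr}A(I+A)^{-1}$.

### 2.2. Model

A *user* is a list of $N$ rating distributions on $[-1,1]$, with mean vector $f\in[-1,1]^N$. In round $t\in[T]$ the system recommends an item $i_t\in[N]$ and observes a fresh independent rating $r_t$ of that item. A *population* $\mathcal P$ is any distribution over users. The Bayesian regret of a policy $\mathcal A$ is
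$$\operatorname{Reg}(\mathcal A,\mathcal P)=\mathbb E\sum_{t=1}^T\Big(\max_i f_i-f_{i_t}\Big).$$
During pretraining, independent users from $\mathcal P$ arrive one at a time. Each gives at most $T$ ratings and never returns.

We call $\mathbb E ff^\top$ the *item–item graph*. It is the weighted adjacency matrix of item–user–item paths in the graph of mean ratings. For $K\succeq0$, let $\mathcal C(K)$ be the class of populations with $\mathbb E ff^\top\preceq K$.

**Definition 2.1.** Let $s_1(K,p)\ge s_2(K,p)\ge\cdots$ be the square roots of the eigenvalues of the normalized graph $P^{1/2}KP^{1/2}$. The *cold-start complexity* is
$$\rho_T(K)=\max_p\ \min_{k\ge1}\Big\{\sqrt{kT}+T\sum_{j>k}s_j(K,p)\Big\}.$$

It is monotone in $K$, and it is at most $\sqrt{rT}$ if $K$ has rank $r\ge1$. Our learning guarantee also tolerates small unstructured perturbations.

**Definition 2.2.** A population is *close to $K$* if $f=f^\circ+h$ for random vectors satisfying $\mathbb E f^\circ f^{\circ\top}\preceq K$ and $\mathbb E\|h\|_\infty^2\le1/T$.

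Every population in $\mathcal C(K)$ is close to $K$.

### 2.3. Design Overview

The **online phase** is a policy $\mathsf{Online}(Y,d)$. It takes an embedding matrix $Y$ with rows $y_i^\top$ and a number $d\ge1$ such that
$$\operatorname{eff}(TY^\top PY)\le d\ \text{ for all }p,\qquad 16dL\le T.\tag{1}$$
In round $t$ it samples an item from a distribution $p_t$.

The **pretrain phase** builds $Y$ in two blocks. The first predicts all items from a few anchor items and leaves a small residual. This alone is not enough, because in $k$ dimensions a residual of size $\omega$ can cost regret of order $T\omega\sqrt k$ [5].

The second block models the residual. We do not estimate its full graph, which has $N^2$ entries. Instead we fit it only under the distributions $p_t$ that the online policy actually visits. This is an online convex problem whose complexity is linear in $N$.

## 3. Pretrain Phase

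In the lemmas of this section the population is close to $K$, and $D=\rho_T(K)^2/T\ge1$. The algorithm knows neither $K$ nor $D$.

### 3.1. Anchor Items

Let $\Gamma=\mathbb E ff^\top$. When an entry $\Gamma_{ij}=\Gamma_{ji}$ is first needed, we recommend $i$ and $j$ to $\lceil512T^4\ln(2NT(T+1))\rceil$ new users and average the products of their two ratings. For $J\subseteq[N]$ and $\beta\in\mathbb R^J$, put
$$v_i(\beta)=\mathbb E(f_i-\beta^\top f_J)^2+\|\beta\|^2/T.$$
Let $\hat v_i$ be the same quadratic with estimated entries of $\Gamma$.

**Stage 1.** Start with $J=\varnothing$.

1. For every item $i$, let $\beta_i$ minimize $\hat v_i$ over $\|\beta\|\le3$.
2. If $|J|<T$ and some $i$ has $\hat v_i(\beta_i)>9/T$, add one such $i$ to $J$ and return to step 1. Otherwise stop.

No item is added twice, since $\hat v_i(e_i)=1/T$ for $i\in J$. Let $k=|J|$ and let $B$ have rows $\beta_i^\top$. The *residual* of a user is $g=f-Bf_J$. We write it as $g=Rf$, where $R$ is a known matrix with rows $R_a$.

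**Lemma 3.1.** Suppose $13D\ln T<T$. With probability at least $1-1/T$, Stage 1 ends with $k\le13D\ln T$, and the residual of a new user can be written as
$$g=\Phi w+h,\qquad \mathbb E\|w\|^2\le1.$$
Here $\Phi$ is a fixed matrix whose rows have norm at most
$$\omega=\sqrt{18(k+D)/T}+\sqrt{D/T}.$$

### 3.2. Learning the Residual Graph

A scale $\Delta=2^j/\sqrt T$, $j=0,1,\dots$, is *admissible* if $d=k+T\Delta^2$ satisfies $16dL\le T$. For such a scale define
$$\mathcal S_\Delta=\{S\succeq0: S_{ii}\le\Delta^2\text{ for all }i\},\qquad Y(S)=\big[\sqrt k\,B,\ S^{1/2}\big].$$
The first block is absent if $k=0$. By Lemma B.1, the pair $(Y(S),d)$ satisfies (1) for all $S\in\mathcal S_\Delta$.

We measure how well $S$ explains a residual $g$ under $p$ by the ridge loss
$$\ell(S;p,g)=\min_w\big\{\|w\|^2+T\|g-S^{1/2}w\|_p^2\big\}=Tg^\top P^{1/2}(I+TP^{1/2}SP^{1/2})^{-1}P^{1/2}g.\tag{2}$$
This loss is convex in $S$. Its value is unchanged if $S^{1/2}$ is replaced by any $\Phi$ with $\Phi\Phi^\top=S$. Two ratings give an unbiased estimate of its gradient.

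**Stage 2.** For each admissible $\Delta$, set $n=NT^8$ and do the following for $u=1,\dots,n$.

1. Let $S_u$ minimize $\sum_{u'<u}\langle G_{u'},S\rangle-T^8\ln\det(S+\Delta^2I)$ over $\mathcal S_\Delta$.
2. Draw $\tau$ uniformly from $[T-1]$. Run $\mathsf{Online}(Y(S_u),d)$ on a new user for $\tau-1$ rounds, and let $p=p_\tau$.
3. Draw $a\sim p$, then draw $b$ with probability $|R_{ab}|/\|R_a\|_1$. Recommend $b$, observe $r$, and set
$$\hat x=T\,\|R_a\|_1\operatorname{sign}(R_{ab})\,r\,(I+TPS_u)^{-1}e_a.$$
If $R_a=0$, set $\hat x=0$.
4. Repeat step 3 independently with the same user to get $\hat x'$. Set $G_u=-\frac12(\hat x\hat x'^\top+\hat x'\hat x^\top)$.

The resulting policy $\mathcal A_\Delta$ draws $u$ uniformly from $[n]$ and runs $\mathsf{Online}(Y(S_u),d)$.

**Lemma 3.2.** Condition on the event of Lemma 3.1, and let $\Delta\ge\omega$ be admissible. Let $\ell_u(S)$ be the loss (2) at the distribution $p$ and residual $g$ of the $u$-th user. Then $\frac1n\sum_u\mathbb E\,\ell_u(S_u)\le4$.

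### 3.3. Selecting the Scale

**Stage 3.** Run each $\mathcal A_\Delta$ on $\lceil2T^2\ln(2T^2)\rceil$ new users. Output the policy $\hat{\mathcal A}$ with the largest average total rating. If no scale is admissible, output any policy.

Every optimization step in the two phases is a convex program or a trust-region problem of size polynomial in $N$ and $T$. We treat these steps as solved exactly.

## 4. Online Phase

### 4.1. Recommend Strategy

The online policy is exponential weights with a regularized estimator and a bias correction, as in [6, 7]. Define
$$H_p=I+TY^\top PY,\qquad a_p(i)=Ty_i^\top H_p^{-1}y_i,$$
so that $\sum_ip_ia_p(i)=\operatorname{eff}(TY^\top PY)\le d$.

**Policy $\mathsf{Online}(Y,d)$.** Let $\pi$ maximize $\ln\det H_p$ over $p$. Put $\eta=\sqrt{L/(dT)}$ and $\alpha=2\eta d\le1/2$. In round $t$:

1. Set $q_t(i)\propto\exp\big(\eta\sum_{s<t}\hat r_s(i)\big)$ and $p_t=(1-\alpha)q_t+\alpha\pi$.
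2. Recommend $i_t\sim p_t$ and observe $r_t$.
3. Set $\hat r_t(i)=Ty_i^\top H_{p_t}^{-1}y_{i_t}r_t+\eta a_{p_t}(i)$ for all $i$.

We need a bound in which the vector explaining the user may change with $p_t$.

**Lemma 4.1.** Assume (1). Let $w_t$ be any vector determined by $f$ and the history before round $t$. Put
$$\Lambda_t=\|w_t\|^2+T\|f-Yw_t\|_{p_t}^2,\qquad \varepsilon_t=\|f-Yw_t\|_\infty.$$
Let $\bar\Lambda$ and $\bar\varepsilon$ be their expectations, averaged over $t\in[T-1]$. Then
$$\operatorname{Reg}(\mathsf{Online}(Y,d),\mathcal P)\le2+(15+\bar\Lambda/2)\sqrt{dTL}+2T\bar\varepsilon.$$

The uniform error $\bar\varepsilon$ is not multiplied by $\sqrt d$. This is why Stage 2 only needs an accurate fit under $p_t$.

### 4.2. Meta Distribution for a Known Graph

Let $K\ne0$. Factor $K=XX^\top$, where $X$ has full column rank and rows $x_i^\top$, and let $V_p=X^\top PX$. By Lemma B.3, the game
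$$\min_{Q\succ0,\ \operatorname{tr}Q=1}\ \max_p\ \big[\ln\det(Q+TV_p)-\ln\det Q\big]\tag{3}$$
has a saddle point $(Q,p^*)$. Write
$$V=V_{p^*},\qquad H=Q+TV,\qquad \kappa=T\operatorname{tr}(VH^{-1}),\qquad Y^*=XQ^{-1/2}.$$
The minimizer supplies the working prior covariance $Q^{-1}$. The maximizer will supply a hard population.

**Lemma 4.2.** We have $\kappa>0$, and the following hold.

- (a) $Q^{-1}-H^{-1}=\kappa I$.
- (b) $Tx_i^\top H^{-1}x_i\le\kappa$ for all $i$, with equality on the support of $p^*$.
- (c) $\operatorname{eff}(TY^{*\top}PY^*)\le2\kappa$ for all $p$.
- (d) $\sqrt{\kappa T}\le\rho_T(K)\le\sqrt T+\sqrt{8\kappa T}$.

**Remark (the prior is a graph filter).** Solving (a) gives
$$Q^{-1}=\tfrac\kappa2I+\big(\tfrac{\kappa^2}4I+\tfrac\kappa TV^{-1}\big)^{1/2}.$$
Thus, after normalization by $p^*$, the prior covariance $Y^*Y^{*\top}$ of the ratings is a spectral filter of the normalized graph. Its response at eigenvalue $\lambda$ is within a factor two of $\kappa\lambda+\sqrt{\kappa\lambda/T}$.

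Now use the balanced item embeddings $V^{-1/4}x_i$. If $\mathbb E ff^\top=K$, then users and $p^*$-weighted items both have second moment $\Sigma=V^{1/2}$. In these coordinates the prior covariance is within a factor two of
$$\kappa(\Sigma+\gamma I),\qquad\gamma=(\kappa T)^{-1/2}.$$
This is the shape of the widened meta distribution in [1]. In the analysis of [1], $\gamma$ covers estimation error and vanishes as data accumulate. Here the widening and the inflation by $\kappa$ remain even when $K$ is known exactly.

### 4.3. Regret Analysis

**Theorem 4.3 (known graph).** Let $K\succeq0$ be nonzero.

- (a) There is a policy, depending only on $K$ and $T$, with regret at most $23\rho_T(K)\sqrt L$ on every population in $\mathcal C(K)$.
- (b) If $\rho_T(K)\ge7\sqrt T$, there is a mean-zero population in $\mathcal C(K)$, with ratings in $\{\pm1\}$, on which every policy has regret at least $\min\{T,\rho_T(K)\}/400$.
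- (c) If in addition $\max_iK_{ii}\le1/(4L)$, the population in (b) can be given covariance exactly $K$, with $800$ in place of $400$.

**Theorem 4.4 (unknown population).** Stages 1–3 take only $N$ and $T$ as input and use $O(NT^8\log(NT))$ i.i.d. users. For every $K\succeq0$ and every population $\mathcal P$ close to $K$,
$$\mathbb E\operatorname{Reg}(\hat{\mathcal A},\mathcal P)\le C\rho_T(K)\sqrt{L\ln T}.$$
The expectation is over pretraining. In particular, the bound holds for every population with $K=\mathbb E ff^\top$.

One algorithm is therefore minimax optimal within $O(\sqrt{\log N\log T})$ on all classes $\mathcal C(K)$ with $\rho_T(K)\ge7\sqrt T$ at once. The lower bound applies to policies that know the population. So on these classes no amount of further data and no nonlinear architecture can improve the worst case by more than that factor.

## 5. Comparisons and Limits of Pretraining

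### 5.1. What Does the Gaussian Assumption Buy?

**Corollary 5.1.** Fix $a>1/2$ and $\lambda>0$, and let $N\ge2T$. Suppose $K=\lambda\sum_{j\le N}j^{-2a}\psi_j\psi_j^\top$ with orthogonal $\psi_j\in\{\pm1\}^N$. Then $\rho_T(K)=\Theta(T^{a/(2a-1)})$ if $a>1$, and $\rho_T(K)=\Omega(T)$ if $a\le1$. The constants depend on $a$ and $\lambda$.

For Gaussian users and noise, this covariance has information gain $\tilde O(T^{1/(2a)})$, so the bound of [8] gives regret $\tilde O(T^{1/2+1/(4a)})$. That is sublinear for every $a>1/2$. Over $\mathcal C(K)$ the exponent is instead $\frac12+\frac1{4a-2}$ for $a>1$, and the minimax regret is linear for $a\le1$.

### 5.2. Is the Moment-Matched Prior Safe?

Consider Bayesian UCB with prior $\mathcal N(0,s^2I)$ on $f$ and working noise variance one. Its index is the posterior mean plus $\nu\ge0$ posterior standard deviations. This is the fixed-width form of the rule in [1].

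**Proposition 5.2.** There is a mean-zero population with covariance $\frac5{16N}I$ on which this rule has regret at least $c(T-1)$, for all $T$, whenever $\nu s\le1/8$.

With exactly matched moments this covers every width $\nu\le\sqrt N/5$. In contrast, Theorem 4.3 gives regret $O(\sqrt{NTL})$. The proposition does not contradict [1], whose theorem assumes Gaussian users.

### 5.3. How Much Pretraining Is Needed?

Two ratings per user suffice in principle. Polynomially many such users estimate all entries of $K=\mathbb E ff^\top$ within $1/(N^2T)$ with high probability. Then $K^+=\hat K+I/(NT)$ satisfies $K\preceq K^+\preceq K+2I/(NT)$. Lemma B.2 gives $\rho_T(K^+)\le\rho_T(K)+\sqrt{2T}$, so Theorem 4.3(a) can be applied to $K^+$. However, such data cannot give linear dependence on $N$.

**Theorem 5.3.** Consider any method that pretrains on $M$ users.

- (a) If $(M+1)T\le N/2$, it has expected regret at least $T/2$ on some population whose graph has rank one.
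- (b) Let $T$ exceed an absolute constant and let $N=nT$ for an integer $n\ge2$. Suppose $M\le(N/T)^2$ and each pretraining user rates at most two items, which may be chosen adaptively. Then the method has expected regret at least $cT^{3/4}$ on some population with $\rho_T(\mathbb E ff^\top)\le CT^{5/8}\sqrt L$.

For example, take $N=T^{12}$. On the populations in (b), Theorem 4.4 gives regret $\tilde O(T^{5/8})$ from $\tilde O(T^{21})$ ratings. No method achieves this from $T^{22}$ ratings collected in pairs.

## 6. Related Work

### 6.1. Interactive and Multi-Task Recommendation

Interactive collaborative filtering was introduced in [2], and [1] added graph convolution and a meta distribution. Guarantees that include representation learning usually assume low rank. Jain and Pal [9] treat incoherent low-rank matrices with users served in parallel. Kausik, Tan and Tewari [10] learn a latent subspace from offline sessions under coverage conditions. They also estimate second moments by multiplying independent observations of one user.

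Duong, Wang and Zhang [11] remove task diversity with an efficient algorithm, for exactly low-rank tasks and ellipsoidal action sets. They list the removal of the ellipsoid assumption as future work. Theorem 4.4 needs no rank, coverage or geometric assumption on a finite catalogue. It does need i.i.d. users, which [11] does not.

### 6.2. Bayesian Bandits

Gaussian priors are learned across tasks in [3, 4]. Simchowitz et al. [12] bound the effect of a wrong prior by its total variation distance from the true one, which matching moments does not control. Liu et al. [13] analyze Gaussian agents in Bernoulli bandits. Optimizing against all distributions with given moments goes back to Scarf [14]. We know of no earlier characterization of Bayesian bandit regret for every second-moment constraint. Square roots of task covariances also arise in supervised multi-task learning [15].

### 6.3. Kernel Bandits and Online Learning

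For a given kernel and norm ball, regret is governed by the effective dimension. Upper bounds appear in [6, 7, 16], and Ma and Scarlett [17] prove a general lower bound. Our online policy is taken, with small changes, from this line of work. In our problem no kernel is given: one must be chosen for the population, shown to be near-optimal, and learned.

Stage 1 is a regularized pivoted Cholesky factorization, and Lemma 3.1 uses the standard duality between factorization norms and weighted nuclear norms. Stage 2 uses Christiano's log-determinant regularizer [18] and the on-policy training idea of Ross, Gordon and Bagnell [19]. The nearly orthogonal vectors in Theorem 5.3(b) come from lower bounds for misspecified bandits [5]. The rounding in Theorem 4.3(c) is from [20].

## 7. Conclusion

For bounded ratings with repeats allowed, the worst-case value of an item–item graph for cold start is determined by $\rho_T$, up to logarithmic factors and an additive $O(\sqrt T)$. A graph filter attains this value. It can also be attained from scratch with a number of i.i.d. users nearly linear in the catalogue size.

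The optimality is minimax over $\mathcal C(K)$, and a particular population may be easier. We have not optimized the factor $T^8$ in the sample size. Its correct order, adversarial arrival orders and the no-repeat constraint remain open here.

## Appendix A. Proof of Results

### A.1. Proof of Lemma 3.1

Let $K^\circ=\mathbb E f^\circ f^{\circ\top}\preceq K$. By Definition 2.1, for every $p$ there is an integer $k_0$ with
$$k_0\le D,\qquad\sum_{j>k_0}s_j(K^\circ,p)\le\sqrt{D/T}.\tag{4}$$

**Estimation.** At most $N(T+1)$ entries are estimated, each from new users. By Hoeffding's inequality, with probability at least $1-1/T$ all errors are at most $1/(16T^2)$. We work on this event. For $\|\beta\|\le3$,
$$|\hat v_i(\beta)-v_i(\beta)|\le\frac{(1+3\sqrt T)^2}{16T^2}\le\frac1T.$$

**Number of anchors.** When $i$ is added, $v_i>8/T$ on the ball $\|\beta\|\le3$. Outside that ball the penalty alone exceeds $9/T$. By the Schur complement formula, adding $i$ multiplies $\det(I+T\Gamma_{JJ})$ by $1+T\min_\beta v_i(\beta)\ge9$.

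We have $\Gamma\preceq2K^\circ+2\mathbb E hh^\top$ and $\mathbb E h_i^2\le1/T$. Lemma B.1 and Hadamard's inequality give
$$k\ln9\le\ln\det(I+2TK^\circ_{JJ})+k\ln3.$$
If $k\ge1$, let $p$ be uniform on $J$ and write $s_j=s_j(K^\circ,p)$. Then $s_j^2\le\max_iK^\circ_{ii}\le4$. Using (4) and $\ln(1+x^2)\le x$ for $x\ge0$,
$$k\le\sum_j\ln(1+2kTs_j^2)\le D\ln(1+8T^2)+\sqrt{2kD}.$$
Since $\sqrt{2kD}\le k/2+D$, we obtain $k\le2D(1+\ln(1+8T^2))\le13D\ln T<T$. So the loop ended because no item qualified, and $\mathbb E g_i^2\le10/T$ for all $i$.

**Nuclear norm of the residual.** Put $g^\circ=g-h=f^\circ-Bf_J$. Then $\mathbb E(g_i^\circ)^2\le(\sqrt{10}+1)^2/T\le18/T$.

Fix any $p$. Let $\Pi$ project onto the sum of the column space of $P^{1/2}B$ and the top $k_0$ eigenspace of $P^{1/2}K^\circ P^{1/2}$. Its rank is at most $k+D$. By Lemma B.2 and (4),
$$\|P^{1/2}g^\circ\|_*\le\|\Pi P^{1/2}g^\circ\|_*+\|(I-\Pi)P^{1/2}f^\circ\|_*\le\omega.\tag{5}$$

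**Factorization.** The case $g^\circ=0$ is trivial. Otherwise write $g^\circ=X\theta$, with $X$ of full column rank and $\mathbb E\theta\theta^\top=I$. With $V_p=X^\top PX$, inequality (5) says $\operatorname{tr}V_p^{1/2}\le\omega$.

Taking $Q\propto V_p^{1/2}+\epsilon I$ and letting $\epsilon\to0$ gives $\inf_{\operatorname{tr}Q=1}\operatorname{tr}(Q^{-1}V_p)\le\omega^2$ for each $p$. By Lemma B.3, a single $Q\succ0$ of trace one satisfies $\operatorname{tr}(Q^{-1}V_p)\le\omega^2$ for all $p$, including point masses. Take $\Phi=XQ^{-1/2}$ and $w=Q^{1/2}\theta$. ∎

### A.2. Proof of Lemma 3.2

**Unbiased gradients.** Differentiating (2) gives $\nabla\ell_u(S_u)=-xx^\top$, where $x=T(I+TPS_u)^{-1}Pg$. Condition on the past, the user and $p$. Then $\hat x$ and $\hat x'$ are independent with mean $x$, so $G_u$ has mean $\nabla\ell_u(S_u)$.

**Size of the gradients.** Admissibility implies $T\ge16$, $k\le T/16$ and $\Delta\le1/4$. Hence $\|R_a\|_1\le1+3\sqrt k\le\sqrt T$.

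Put $W=S_u^{1/2}PS_u^{1/2}$ and $z=S_u^{1/2}(I+TW)^{-1}S_u^{1/2}e_a$. The Woodbury identity gives
$$(I+TPS_u)^{-1}e_a=e_a-TPz.$$
Since $W(I+TW)^{-2}\preceq I/(4T)$, we have $\|Pz\|_1\le\|z\|_p\le\Delta/(2\sqrt T)$. The displayed vector therefore has $\ell_1$ norm at most $1+\sqrt T/8\le\sqrt T$. It follows that $\|\hat x\|_1\le T^2$ and $\sum_{i,j}|(G_u)_{ij}|\le T^4$.

**The regularizer.** Let $\psi(S)=-\ln\det Z$, where $Z=S+\Delta^2I$. On $\mathcal S_\Delta$ we have $Z\succeq\Delta^2I$ and $Z_{ii}\le2\Delta^2\le1$. By Hadamard's inequality, $\psi$ varies by at most $N\ln2$.

Its second derivative in a symmetric direction $U$ is $\|Z^{-1/2}UZ^{-1/2}\|_F^2$. Moreover,
$$|U_{ij}|\le\sqrt{Z_{ii}Z_{jj}}\,\|Z^{-1/2}UZ^{-1/2}\|_F.$$
So $\psi$ is 1-strongly convex in the entrywise maximum norm. Lemma B.5, applied to $T^8\psi$, gives for all $S\in\mathcal S_\Delta$
$$\sum_u\langle G_u,S_u-S\rangle\le NT^8+n=2n.$$

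**The comparator.** Take $S^\circ=\Phi\Phi^\top\in\mathcal S_\Delta$ from Lemma 3.1. For every $p$,
$$\ell(S^\circ;p,g)\le\|w\|^2+T\|h\|_\infty^2.$$
Thus $\mathbb E\ell_u(S^\circ)\le2$, even though $p$ depends on the user and on $S_u$. By convexity and unbiasedness, $\sum_u\mathbb E[\ell_u(S_u)-\ell_u(S^\circ)]\le2n$. The lemma follows. ∎

### A.3. Proof of Lemma 4.1

Fix the user and a best item $i^*$. Let $\mathbb E_t$ condition on the history before round $t$. Write $a_t=a_{p_t}$ and $\hat r_t=m_t+\eta a_t$.

**Range and variance.** Lemma B.4 gives $a_\pi\le d$. Since $H_{p_t}\succeq\alpha H_\pi$, we have $a_t\le1/(2\eta)$. By Cauchy–Schwarz, $|m_t|\le1/(2\eta)$. As $\eta\le1/4$, it follows that $\eta|\hat r_t|\le1$. The standard exponential-weights inequality then gives
$$\sum_{t<T}\big(\hat r_t(i^*)-\langle q_t,\hat r_t\rangle\big)\le\frac L\eta+\eta\sum_{t<T}\langle q_t,\hat r_t^2\rangle.\tag{6}$$
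Since $TY^\top P_tY\preceq H_{p_t}$, we have $\mathbb E_tm_t(i)^2\le a_t(i)$. Hence $\mathbb E_t\hat r_t^2\le2a_t+2\eta^2a_t^2\le3a_t$. Also $q_t\le2p_t$, so $\langle q_t,a_t\rangle\le2d$. The right side of (6) therefore has expectation at most $L/\eta+6\eta dT$.

**Bias.** Put $\delta=f-Yw_t$ and $x=H_{p_t}^{-1}y_i$. Then
$$\mathbb E_tm_t(i)-y_i^\top w_t=-x^\top w_t+T(Yx)^\top P_t\delta.$$
We have $\|x\|^2+T\|Yx\|_{p_t}^2=a_t(i)/T$. By Cauchy–Schwarz, the last display is at most $\sqrt{a_t(i)\Lambda_t/T}$ in absolute value. Consequently,
$$|\mathbb E_tm_t(i)-f_i|\le\eta a_t(i)+b_t,\qquad b_t=\frac{\Lambda_t}{4\eta T}+\varepsilon_t.$$
This yields
$$f_{i^*}\le\mathbb E_t\hat r_t(i^*)+b_t,\qquad\langle q_t,f\rangle\ge\mathbb E_t\langle q_t,\hat r_t\rangle-4\eta d-b_t.$$

Playing $p_t$ instead of $q_t$ costs at most $2\alpha=4\eta d$ per round, and round $T$ costs at most $2$. The regret is thus at most
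$$2+L/\eta+14\eta dT+\bar\Lambda/(2\eta)+2T\bar\varepsilon.$$
Substituting $\eta$ and using $L\ge1$ completes the proof. ∎

### A.4. Proof of Lemma 4.2

The value of (3) is positive, so $V\ne0$ and $\kappa>0$.

(a) Stationarity in $Q$ makes $Q^{-1}-H^{-1}$ a multiple of $I$. Multiplying by $Q$ and taking traces shows that the multiple is $\kappa$.

(b) This is Lemma B.4.

(c) Put $A_p=TY^{*\top}PY^*$. By Lemma B.1 and (b),
$$\operatorname{eff}(A_p)\le\operatorname{eff}(A_{p^*}+A_p)\le\kappa+T\sum_ip_ix_i^\top H^{-1}x_i\le2\kappa.$$

(d) By (a), $Q$ and $V$ commute. Their paired eigenvalues $q_j$ and $v_j=s_j(K,p^*)^2$ satisfy
$$Tv_j=\kappa q_j(q_j+Tv_j).\tag{7}$$
Hence $v_j>0$ and $\kappa q_j\le\min\{1,\sqrt{\kappa Tv_j}\}$. Summing over $j$ gives, for every $k$,
$$\kappa\le k+\sqrt{\kappa T}\sum_{j>k}s_j(K,p^*).$$
Solving this quadratic inequality gives $\sqrt\kappa\le\sqrt k+\sqrt T\sum_{j>k}s_j(K,p^*)$, which is the lower bound.

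For the upper bound, fix $p$. Let $k$ eigenvalues of $A_p$ exceed one, and let the others sum to $m$. By (c), $k+m\le4\kappa$. The matrix $P^{1/2}Y^*$ is a matrix of rank $k$ plus a remainder of Frobenius norm $\sqrt{m/T}$.

Multiply on the right by $Q^{1/2}$, which has Frobenius norm one. Then $P^{1/2}X$ is a matrix of rank $k$ plus a remainder of nuclear norm at most $\sqrt{m/T}$. By Lemma B.2, the expression in Definition 2.1 at $\max\{1,k\}$ is at most
$$\sqrt T+\sqrt{kT}+\sqrt{mT}\le\sqrt T+\sqrt{8\kappa T}.\qquad∎$$

### A.5. Proof of Theorem 4.3

Write $\rho=\rho_T(K)$.

**(a)** Let $d=\max\{1,2\kappa\}$, so that $dT\le2\rho^2$. If $16dL>T$, every policy has regret at most $2T\le8\sqrt{dTL}$.

Otherwise run $\mathsf{Online}(Y^*,d)$. In any population of $\mathcal C(K)$, we have $f=X\theta$ with $\mathbb E\theta\theta^\top\preceq I$. The choice $w_t=Q^{1/2}\theta$ gives $\bar\Lambda\le1$ and $\bar\varepsilon=0$. By Lemma 4.1, the regret is at most $16\sqrt{dTL}\le23\rho\sqrt L$.

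**(b)** Lemma 4.2(d) gives $\sqrt{\kappa T}\ge0.3\rho$, and hence $\kappa\ge4$. Define
$$u_z(i)=Tx_i^\top H^{-1}x_z/\kappa,$$
and draw $Z\sim p^*$. By Lemma 4.2(b), $u_Z(Z)=1$ and $|u_Z(i)|\le1$. Moreover,
$$\mathbb E u_Zu_Z^\top=\frac T{\kappa^2}\,X\big[H^{-1}(TV)H^{-1}\big]X^\top.$$
The bracketed matrix is at most $H^{-1}$. By (7), it is also at most $\kappa I$. Therefore
$$\mathbb E u_Z(i)^2\le1/\kappa\ \text{ for all }i,\qquad\mathbb E u_Zu_Z^\top\preceq(T/\kappa)K.\tag{8}$$

Let $\sigma$ be an independent uniform sign and let $\delta=\frac18\min\{1,\sqrt{\kappa/T}\}$. Take $f=\sigma\delta u_Z$, with ratings in $\{\pm1\}$. By (8), this mean-zero population lies in $\mathcal C(K)$. Using item $Z$ when $\sigma=1$ and item $1$ otherwise,
$$\mathbb E\max_if_i\ge\tfrac\delta2(1-\kappa^{-1/2})\ge\delta/4.$$

Now fix a policy. Compare the joint law of $(\sigma,Z,\text{history})$ with a null law in which ratings are fair signs independent of $(\sigma,Z)$. A rating of item $i$ contributes $-\frac12\ln(1-f_i^2)\le f_i^2$ to $\mathrm{KL}(\text{null}\,\|\,\text{true})$. Under the null, $i_t$ is independent of $Z$. By (8), the total divergence is at most $T\delta^2/\kappa\le1/64$.

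The variable $\frac1T\sum_t\sigma u_Z(i_t)$ lies in $[-1,1]$ and has null mean zero. By Pinsker's inequality, its true mean is at most $\sqrt2/8$. The regret is therefore at least
$$T\delta\Big(\frac14-\frac{\sqrt2}8\Big)\ge\frac{\min\{T,\rho\}}{400}.$$

**(c)** Let $K'\preceq K$ be the covariance in (b), and put $W=2K-K'\succeq0$. Then $W_{ii}\le1/(2L)$. We claim that $W$ lies in the convex hull of $\{ff^\top:f\in[-1,1]^N\}$.

Given a symmetric $A$, let the orthogonal matrix $U$ diagonalize $W^{1/2}AW^{1/2}$. Put $f=W^{1/2}U\xi$ for a uniform sign vector $\xi$. Then $f^\top Af=\langle A,W\rangle$ for every $\xi$. By Hoeffding's inequality, $\Pr(\|f\|_\infty>1)\le2Ne^{-L}<1$. So no hyperplane strictly separates $W$ from the compact hull, which proves the claim.

Adding a random sign gives a mean-zero population with covariance $W$. Its equal mixture with the population in (b) has covariance $K$ and at least half the regret. ∎

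### A.6. Proof of Theorem 4.4

There are at most $\log_2T$ admissible scales. The three stages use $O(NT^5\log(NT))$, $O(NT^8\log T)$ and $O(T^2\log^2T)$ users, respectively.

We may assume $DL\ln T\le c_0T$ for a small absolute constant $c_0$, since otherwise the trivial bound $2T$ suffices. Then Lemma 3.1 applies, and its failure event contributes at most $2$ to the expected regret. Condition on its success.

Since $\omega\ge T^{-1/2}$, some scale $\Delta$ lies in $[\omega,2\omega]$. It has $d=k+T\Delta^2\le CD\ln T$, so it is admissible when $c_0$ is small.

Apply Lemma 4.1 to $Y(S_u)$ with $w_t=(f_J/\sqrt k,\ w_t')$, where $w_t'$ attains the minimum in $\ell(S_u;p_t,g)$. Then $f-Y(S_u)w_t=g-S_u^{1/2}w_t'$, and so
$$\Lambda_t\le1+\ell(S_u;p_t,g),\qquad\varepsilon_t\le\|g\|_\infty+\Delta\sqrt{\ell(S_u;p_t,g)}.$$
Lemma 3.1 gives $\mathbb E\|g\|_\infty\le\omega+T^{-1/2}\le2\Delta$.

Given $S_u$, the pair $(p_\tau,g)$ has the same law for a new user as for the $u$-th training user. Average over $u$ and over Stage 2. Lemma 3.2 and Jensen's inequality give $\bar\Lambda\le5$ and $\bar\varepsilon\le4\Delta$. Hence
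$$\mathbb E\operatorname{Reg}(\mathcal A_\Delta,\mathcal P)\le2+18\sqrt{dTL}+8T\Delta\le C\rho_T(K)\sqrt{L\ln T}.$$

By Hoeffding's inequality, with probability at least $1-1/T$, Stage 3 estimates every candidate's expected total rating within $1$. Regret is a constant minus expected total rating. So the selection adds at most $4$ to the expected regret. ∎

### A.7. Proof of Corollary 5.1

For every $p$ we have $\|P^{1/2}\psi_j\|=1$. Lemma B.2 therefore gives
$$\sum_{j>k}s_j(K,p)\le\sqrt\lambda\sum_{k<j\le N}j^{-a},$$
with equality for uniform $p$.

For $k\le T$ the sum on the right is at least $2^{-a}k^{1-a}$, and for $k>T$ we have $\sqrt{kT}>T$. This proves the case $a\le1$. For $a>1$ the sum is also $O(k^{1-a})$, and the two terms of Definition 2.1 balance at $k\asymp T^{1/(2a-1)}$. ∎

### A.8. Proof of Proposition 5.2

Let $(a,b)$ be a uniform pair of distinct items and let $\sigma,\sigma'$ be independent uniform signs. Take $f=\sigma e_a/2+\sigma'e_b/4$, with ratings in $\{\pm1\}$. This population has the stated moments.

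Put $m=s^{-2}$. An item with $n$ ratings of sum $S_n$ has index $S_n/(n+m)+\nu/\sqrt{n+m}$. Draw each item's ratings in advance, and consider the event that:

- $\sigma=\sigma'=1$;
- the first rating of $a$ is $-1$;
- the ratings of $b$ satisfy $S_n\ge n/8$ for all $n$.

The walk of $b$ has drift $1/4$, so this event has a positive absolute probability. On it, the index of $b$ is always at least $(n/8+\nu sm)/(n+m)\ge\nu s$. The index of $a$ after one rating is below $\nu s$. So $a$ is recommended at most once, and the regret on this event is at least $(T-1)/4$. ∎

### A.9. Proof of Theorem 5.3

**(a)** Let all users have $f=e_z$ and deterministic ratings, with $z$ uniform. On all-zero feedback the method tries at most $N/2$ items in total. With probability at least $1/2$ it never tries $z$, and then its regret is $T$.

**(b) Construction.** Index the items by $(b,i)\in[n]\times[T]$, and call $b$ the block. Normalized random sign vectors provide:

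- unit vectors $c_1,\dots,c_n$ in dimension $O(\log n)$, with pairwise inner products at most $1/2$;
- unit vectors $x_1,\dots,x_T$ in dimension $O(T^{1/4}\log T)$, with pairwise inner products at most $T^{-1/8}$ in absolute value.

Put $x_0=0$ and $\delta=c_0T^{-1/4}$, for a small constant $c_0\le1/8$. For $z\in\{0,\dots,T\}$ define
$$f^{b,z}(b',i)=\tfrac14\langle c_b,c_{b'}\rangle+\delta\cdot\begin{cases}\langle x_z,x_i\rangle,&b'\ne b,\\ \mathbf 1\{i=z\},&b'=b.\end{cases}$$
Given $z_1,\dots,z_n\in[T]$, a user has a uniform type $b$, mean vector $f^{b,z_b}$, and ratings in $\{\pm1\}$. All means lie in $[-\frac12,\frac12]$.

**The complexity is small.** The functions $(b',i)\mapsto\frac14\langle c_b,c_{b'}\rangle+\delta\langle x_z,x_i\rangle$ lie in a space of dimension $O(T^{1/4}L)$. The remainder for type $b$ is supported on block $b$ and bounded by $\delta T^{-1/8}$. For any $p$, the $P^{1/2}$-weighted remainder has nuclear norm at most
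$$\delta T^{-1/8}\sum_b\sqrt{p(\text{block }b)/n}\le T^{-3/8}.$$
Lemma B.2 gives $\rho_T\le CT^{5/8}\sqrt L$.

**The regret is large.** Draw the $z_b$ independently and uniformly from $[T]$. Condition on the method's random seed, on the new user's type $b$, and on all $z_{b'}$ with $b'\ne b$. Stop observing the new session after its $\lceil T^{3/4}\rceil$-th recommendation outside block $b$. We bound $\mathrm{KL}(z_b=0\,\|\,z_b=z)$ for the observed data, averaged over $z\in[T]$.

We may assume that each pretraining user gives exactly two ratings. There are then four outcomes, each of probability at least $1/16$. Changing $z_b$ affects a $1/n$ fraction of users, so it changes each probability by $O(\delta/n)$. Bounding KL by $\chi^2$, all pretraining contributes $O(M\delta^2/n^2)=O(\delta^2)$.

In the new session, a rating inside block $b$ contributes $O(\delta^2/T)$ on average over $z$. A rating outside it contributes $O(\delta^2T^{-1/4})$. The total average divergence is thus $O(\delta^2\sqrt T)=O(c_0^2)$.

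Let $E_z$ be the event that item $(b,z)$ is recommended at least $T/2$ times before observation stops. When $z_b=0$, its probability averaged over $z$ is at most $2/T$. By Pinsker's inequality, its average probability when $z_b=z$ is at most $1/2$, for small $c_0$ and large $T$.

Outside $E_z$, one of two things happens. Either at least $T^{3/4}$ recommendations fall outside the block, each with gap at least $1/8$. Or at least $T/2$ recommendations have gap at least $\delta$. In both cases the regret is $\Omega(T^{3/4})$. Averaging shows that some fixed $z_1,\dots,z_n$ has expected regret $\Omega(T^{3/4})$. ∎

## Appendix B. Auxiliary Lemmas

**Lemma B.1.** For $A,A'\succeq0$,
$$\operatorname{eff}(A)\le\operatorname{eff}(A+A')\le\operatorname{eff}(A)+\operatorname{tr}A'(I+A)^{-1},$$
$$\ln\det(I+A+A')\le\ln\det(I+A)+\ln\det(I+A').$$
Also $\operatorname{eff}(A)\le\operatorname{rank}A$, and $\operatorname{eff}(ZZ^\top)=\operatorname{eff}(Z^\top Z)$ for any matrix $Z$.

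*Proof.* The first line follows from $(I+A+A')^{-1}\preceq(I+A)^{-1}$. For the second, note that $\det(I+A+A')/\det(I+A)=\det(I+A'^{1/2}(I+A)^{-1}A'^{1/2})$. The remaining claims follow by considering eigenvalues. ∎

**Lemma B.2 (nuclear norm).** For a square-integrable random vector $x$, put $\|x\|_*=\operatorname{tr}(\mathbb E xx^\top)^{1/2}$. This is a norm, and orthogonal projections do not increase it. If $x$ lies in a fixed $m$-dimensional subspace, then $\|x\|_*^2\le m\,\mathbb E\|x\|^2$. If $\mathbb E xx^\top=K$, then
$$\sum_{j>k}s_j(K,p)=\min_{x'}\|P^{1/2}x-x'\|_*,$$
where $x'$ ranges over random vectors confined to a subspace of dimension at most $k$. The minimum is attained by projecting onto the top $k$ eigenspace. Likewise, if $K=XX^\top$, the left side is the nuclear-norm distance from $P^{1/2}X$ to the matrices of rank at most $k$.

*Proof.* The quantity $\|x\|_*$ is the nuclear norm of the operator $\zeta\mapsto\mathbb E[\zeta x]$ on $L^2$. The claims are standard properties of that norm, together with the Eckart–Young–Mirsky theorem. ∎

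**Lemma B.3.** Let $X$ have full column rank and let $V_p=X^\top PX$. Each of the functions $\operatorname{tr}(Q^{-1}V_p)$ and $\ln\det(Q+TV_p)-\ln\det Q$ has a saddle point, minimizing over $Q\succ0$ of trace one and maximizing over $p$.

*Proof.* Both functions are continuous and concave in $p$. Both are convex in $Q$, since the second equals $\int_0^T\operatorname{tr}V_p(Q+sV_p)^{-1}ds$. The simplex is compact, so Sion's minimax theorem applies.

The outer maximum is attained by upper semicontinuity. The outer minimum is attained because $V_p\succ0$ for uniform $p$, so the maximum over $p$ diverges as $Q$ becomes singular. ∎

**Lemma B.4 (Kiefer–Wolfowitz condition).** Let $Q\succ0$ and let $\pi$ maximize $\ln\det(Q+T\sum_ip_ix_ix_i^\top)$ over $p$. Let $H$ be the matrix at the maximum and put $a(i)=Tx_i^\top H^{-1}x_i$. Then $a(i)\le\sum_j\pi_ja(j)$ for all $i$, with equality on the support of $\pi$.

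*Proof.* The number $a(i)$ is the partial derivative in $p_i$, so this is first-order optimality on the simplex. ∎

**Lemma B.5 (Theorem 2.11 in [21]).** Let $\Psi$ be $\mu$-strongly convex on a convex set $\mathcal S$ with respect to a norm. Let $G_1,\dots,G_n$ have dual norm at most $G$. If $S_u$ minimizes $\sum_{u'<u}\langle G_{u'},S\rangle+\Psi(S)$ over $\mathcal S$, then for all $S\in\mathcal S$,
$$\sum_{u=1}^n\langle G_u,S_u-S\rangle\le\Psi(S)-\min_{\mathcal S}\Psi+nG^2/\mu.$$
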